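# A Short Proof of Local Decodability for MAP in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag and Jaakkola showed that a unique MAP assignment can be read locally from some dual optimum whenever it is the only solution of the pairwise LP relaxation, and that their two block updates find such an optimum on a tree. We give a short, self-contained proof of both statements. On a general graph, the required dual solution is the gradient of a quadratic at its maximum over a simplex. On a tree, both updates leave the same algebraic form on every edge, and this form gives optimality and decodability together. The proof uses no strict complementarity, strong duality or separation theorem, and it does not assume that the relaxation is tight on trees.

## 1 Introduction

Dual algorithms for MAP inference move weight between the node and edge potentials of a model in order to lower a bound on the MAP value (Werner, 2007; Globerson & Jaakkola, 2008). The easiest way to turn their output into an assignment is to maximize each node potential separately. Ties can defeat this rule even at a dual optimum.

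Theorem 6.5 of Sontag & Jaakkola (2009) says when ties can be avoided (see also Sontag *et al.*, 2011). Its first claim concerns general graphs, and is derived there from strict complementary slackness (Goldman & Tucker, 1956). That derivation is brief because the cited theorem does the work. Its usual proof establishes Farkas' lemma or strong duality, applies it to each complementary pair, and averages the results. The second claim concerns two algorithms on trees. Their optimality is argued first, by the junction-tree theorem for one, and by LP tightness on trees and nested minimization for the other. Decodability of the latter then takes a further recursion over the MAP assignments of subtrees.

In this paper, we prove the first claim with one compactness argument and one derivative. We prove the second, including the optimality of both algorithms, from one observation about a single edge. No result is quoted in either proof.

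Several of the ingredients are classical. Obtaining multipliers from a quadratic penalty is the method of McShane (1973), and our last step resembles the nearest-point proof of Gordan's theorem. Mangasarian (1979) characterizes unique LP solutions in general. Extending locally consistent labels along a tree goes back to Freuder (1982). Meltzer *et al.* (2009) use such an extension to prove block optimality under max-consistency, but remark that the updates studied here do not appear to satisfy that condition. Our edge form is the output of a weighted MPLP step (Globerson & Jaakkola, 2008; Kolmogorov, 2015), with the node terms allowed to be rescaled. Tarlow *et al.* (2011) and Tourani *et al.* (2020) develop tree block updates further, the latter as dynamic programming followed by redistribution.

We add two things to these ideas. One is a choice of simplex for which a single finite penalty yields all the strict inequalities at once. The other is an edge form that both tree algorithms satisfy and that survives the later steps of the sequential one.

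## 2 MAP and the Pairwise Relaxation

Let $G=(V,E)$ be a finite graph in which each node $i$ carries a variable $x_i$ with finitely many states. We write $N(i)$ for the neighbors of $i$. The index $\alpha$ ranges over $V\cup E$, and $x_\alpha$ stands for $x_i$ or $(x_i,x_j)$. Given real potentials $\theta_\alpha$, a *MAP assignment* is a maximizer of

$$\theta(\mathbf{x})=\sum_\alpha\theta_\alpha(x_\alpha).$$

We regard a family of tables $\mu=(\mu_\alpha(x_\alpha))$ as a Euclidean vector. Its failure to be consistent is measured by the linear map

$$(A\mu)_{ji}(x_i)=\mu_i(x_i)-\sum_{x_j}\mu_{ij}(x_i,x_j),\qquad j\in N(i).$$

The *pairwise LP* maximizes $\langle\theta,\mu\rangle$ over

$$M_L=\{\mu:\ \text{each }\mu_\alpha\text{ is a probability distribution, and }A\mu=0\}.$$

An assignment $\mathbf{x}$ gives the point $\mu^{\mathbf{x}}\in M_L$ with unit mass on each $x_\alpha$, and $\langle\theta,\mu^{\mathbf{x}}\rangle=\theta(\mathbf{x})$.

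Sontag & Jaakkola (2009) take $\theta_i=0$ and omit the variables $\mu_i$. When the MAP assignment is unique, this omission does not affect uniqueness of the LP solution: $\mu_i$ is determined by any incident edge, and an isolated node can have only one state.

## 3 The Dual LP

Messages $\delta=(\delta_{ji}(x_i))$ define a *reparameterization* $f=\theta+A^{\top}\delta$, that is,

$$f_i=\theta_i+\sum_{j\in N(i)}\delta_{ji},\qquad f_{ij}=\theta_{ij}-\delta_{ji}-\delta_{ij}.\tag{1}$$

We drop arguments when they are clear. Let $F_L(\theta)$ be the set of all such $f$. The dual problem is to minimize $J(f)=\sum_\alpha\max f_\alpha$ over $F_L(\theta)$. Since $A\mu=0$ on $M_L$,

$$\langle\theta,\mu\rangle=\langle f,\mu\rangle\le J(f)\qquad\text{for all }\mu\in M_L,\ f\in F_L(\theta).\tag{2}$$

The LP is *tight* if $\min J$ equals the MAP value. In that case Eq. (2) shows that $\mu^{\mathbf{x}}$ solves the pairwise LP for every MAP assignment $\mathbf{x}$.

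We say that $f$ *supports* $\mathbf{x}$ if $x_\alpha$ maximizes $f_\alpha$ for every $\alpha$. The following fact is standard.

**Lemma 3.1.** *If $f\in F_L(\theta)$ supports some assignment, then $f$ is dual optimal, $J(f)$ is the MAP value, and $f$ supports exactly the MAP assignments.*

*Proof.* For every $\mathbf{x}$,

$$J(f)-\theta(\mathbf{x})=\sum_\alpha\big[\max f_\alpha-f_\alpha(x_\alpha)\big]\ge0,$$

with equality exactly when $f$ supports $\mathbf{x}$. Equality occurs, so $J(f)$ is the MAP value, and the supported assignments are those that attain it. By Eq. (2), $J$ is never below the MAP value. □

## 4 Tree Block Updates

In this section $G$ is a tree with $n$ nodes. Figures 1 and 2 restate the two updates of Sontag & Jaakkola (2009), with input $\theta$ and output $f$.

> 1. Run max-product to find $W_\alpha(x_\alpha)=\max\{\theta(\mathbf{y}):y_\alpha=x_\alpha\}$ for all $\alpha$.
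> 2. Let $t_{ij}$ be the fraction of the $n$ nodes that lie on $j$'s side of the edge $ij$. Return
> $$f_i=\tfrac1nW_i,\qquad f_{ij}=W_{ij}-(1-t_{ij})W_i-t_{ij}W_j.$$

Figure 1: **Max-product update.** The original uses $W_\alpha-\log Z$, where $Z$ is the partition function, and adds $\log Z$ back to the objective. We spread this constant evenly over the node terms, which changes no maximizer.

> 1. Choose a root, and let $n_j$ be the size of the subtree rooted at $j$. From the leaves upward, for each $j$ with parent $i$, set
> $$m_{j\to i}=\max_{x_j}\Big[\theta_{ij}+\theta_j+\sum_{k\in N(j)\setminus i}m_{k\to j}\Big].$$
> 2. Set $\tilde n_i=n_i$ for all $i$. Visit each edge once, taking the edge above a node before the edges below it. At the edge from a parent $i$ to a child $j$, let
> $$t=\frac{n_j}{\tilde n_i},\qquad u=\theta_i+\sum_{k\in N(i)\setminus j}m_{k\to i},\qquad v=\theta_j+\sum_{k\in N(j)\setminus i}m_{k\to j},$$
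> $$\delta_{ji}=-tu+(1-t)\max_{x_j}[\theta_{ij}+v],\qquad\delta_{ij}=-(1-t)v+t\max_{x_i}[\theta_{ij}+u].$$
> Then set $m_{j\to i}\leftarrow\delta_{ji}$, $\ m_{i\to j}\leftarrow\delta_{ij}$ and $\tilde n_i\leftarrow\tilde n_i-n_j$.
> 3. Return the $f$ given by Eq. (1).

Figure 2: **Sequential update.** We have $0<t<1$, because $\tilde n_i$ counts both node $i$ and the subtree of $j$. The original formula for $\delta_{ij}$ has a misprint, $f_j(x_i)$ for $f_j(x_j)$, which is corrected here.

For a table $H(x_i,x_j)$, write $H_i=\max_{x_j}H$ and $H_j=\max_{x_i}H$.

**Definition 4.1.** *We say that $f$* splits *at the edge $ij$ if, for some table $H$, some $t\in[0,1]$ and some $a,b>0$,*

$$f_i=aH_i,\qquad f_j=bH_j,\qquad f_{ij}=H-(1-t)H_i-tH_j.\tag{3}$$

The condition is symmetric in $i$ and $j$. The table $H$ is arbitrary, and need not be a max-marginal of the model.

**Lemma 4.2.** *If $f\in F_L(\theta)$ splits at every edge of a tree, then $f$ is dual optimal, $J(f)$ is the MAP value, and for every node $i$,*

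$$\arg\max f_i=\{x_i:\ \mathbf{x}\text{ is a MAP assignment}\}.\tag{4}$$

*Proof.* Let $x_i$ maximize $f_i$, and consider an edge $ij$ with its table $H$. Then $H_i(x_i)=\max H$, so some $x_j$ satisfies

$$H(x_i,x_j)=H_i(x_i)=H_j(x_j)=\max H.$$

This $x_j$ maximizes $f_j$. Also $f_{ij}(x_i,x_j)=0$, which is the maximum of $f_{ij}$ because $H\le H_i$ and $H\le H_j$. Repeating this choice outward from $i$ extends $x_i$ to an assignment that $f$ supports. Lemma 3.1 now gives all the conclusions. □

**Proposition 4.3.** *Each of the two updates returns an $f\in F_L(\theta)$ that splits at every edge.*

*Proof.* **Max-product update.** Eq. (3) holds with $H=W_{ij}$, $t=t_{ij}$ and $a=b=1/n$, so we only need to exhibit the messages. Let $m_{j\to i}(x_i)$ be the maximum, over the variables on $j$'s side of $ij$, of $\theta_{ij}$ plus all the potentials on that side. Separate branches are maximized independently, so

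$$W_i=\theta_i+\sum_{j\in N(i)}m_{j\to i},\qquad W_{ij}=\theta_{ij}+(W_i-m_{j\to i})+(W_j-m_{i\to j}).$$

Take $\delta_{ji}=m_{j\to i}-t_{ij}W_i$. Since $\sum_{j\in N(i)}t_{ij}=1-1/n$ and $t_{ij}+t_{ji}=1$, Eq. (1) gives the output of Figure 1.

**Sequential update.** Here $f\in F_L(\theta)$ by construction. We follow the tables $g_i=\theta_i+\sum_km_{k\to i}$, summed over the messages currently defined. At termination $g_i=f_i$.

Consider the step from a parent $i$ to a child $j$, and put $H=u+\theta_{ij}+v$. No edge below $j$ has been visited, so $m_{j\to i}=\max_{x_j}[\theta_{ij}+v]$ still holds. Thus $g_i=H_i$ just before the step. The new messages can be written as

$$\delta_{ji}=(1-t)H_i-u,\qquad\delta_{ij}=tH_j-v,$$

so just after the step

$$g_i=(1-t)H_i,\qquad g_j=tH_j,\qquad f_{ij}=H-(1-t)H_i-tH_j.$$

In particular, *a step only multiplies the parent's table by a positive number*. Any later step that touches $i$ or $j$ has that node as its parent, and leaves $f_{ij}$ unchanged. Hence Eq. (3) holds at termination. □

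## 5 Decodability

**Definition 5.1.** *A reparameterization $f$ is* node locally decodable *to $\mathbf{x}^*$ if $x_i^*$ is the only maximizer of $f_i$ for every node $i$. It is* edge locally decodable *to $\mathbf{x}^*$ if $(x_i^*,x_j^*)$ is the only maximizer of $f_{ij}$ for every edge $ij$.*

We can now prove the theorem. In the first claim we obtain both kinds of decodability from the same dual solution.

**Theorem 5.2** (Sontag & Jaakkola, 2009, Theorem 6.5). *Let $\mathbf{x}^*$ be the only MAP assignment.*

1. *If the pairwise LP is tight and has only one solution, then some dual optimal $f^*\in F_L(\theta)$ is both node and edge locally decodable to $\mathbf{x}^*$.*
2. *If $G$ is a tree, then each of the updates in Figures 1 and 2 returns a dual optimal $f^*\in F_L(\theta)$ that is node locally decodable to $\mathbf{x}^*$.*

*Proof.* **General graphs.** By tightness, the only LP solution is $\mu^*=\mu^{\mathbf{x}^*}$. For each $\alpha$ and each state $y\ne x^*_\alpha$, form $\mu^{\alpha,y}$ from $\mu^*$ by moving the unit mass of table $\alpha$ to $y$ and leaving all other tables alone. Let $K$ be the convex hull of these points. (If there are none, every variable has one state and $f^*=\theta$ will do.) For any $f\in F_L(\theta)$,

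$$\langle f,\mu^{\alpha,y}\rangle-\theta(\mathbf{x}^*)=f_\alpha(y)-f_\alpha(x^*_\alpha).$$

It therefore suffices to find $f^*\in F_L(\theta)$ with $\langle f^*,\mu\rangle<\theta(\mathbf{x}^*)$ for all $\mu\in K$. Such an $f^*$ is node and edge locally decodable, and it is dual optimal by Lemma 3.1.

Every $\mu\in K$ consists of probability distributions. It differs from $\mu^*$, since its total mass on states that disagree with $\mathbf{x}^*$ is one. By uniqueness, either $A\mu\ne0$ or $\langle\theta,\mu\rangle<\theta(\mathbf{x}^*)$. In both cases

$$Q(\mu):=\langle\theta,\mu\rangle-\lambda\|A\mu\|^2<\theta(\mathbf{x}^*)\tag{5}$$

for all large $\lambda>0$. The open sets on which Eq. (5) holds increase with $\lambda$ and cover the compact set $K$, so we can fix one $\lambda$ that works on all of $K$.

Let $\nu$ maximize $Q$ over $K$, and set

$$f^*=\nabla Q(\nu)=\theta+A^{\top}(-2\lambda A\nu)\in F_L(\theta).$$

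For $\mu\in K$, the segment from $\nu$ to $\mu$ lies in $K$, so the directional derivative $\langle f^*,\mu-\nu\rangle$ is at most zero. Hence

$$\langle f^*,\mu\rangle\le\langle f^*,\nu\rangle=Q(\nu)-\lambda\|A\nu\|^2<\theta(\mathbf{x}^*),$$

as required.

**Trees.** By Proposition 4.3, Lemma 4.2 applies to the output of either update. The right side of Eq. (4) is $\{x_i^*\}$. □

## 6 Conclusion

We have proved both claims of the decodability theorem directly from the definitions. On a general graph, the decoding messages are a multiple of the inconsistency $A\nu$ of a single point $\nu$. On a tree, it is enough that each edge step has the form of Eq. (3) and that later steps only rescale the node terms.

Section 4 does not assume uniqueness. It therefore also proves the block optimality result of Sontag & Jaakkola (2009, Proposition 4.1), and shows that both updates leave a tie at a node only when MAP assignments disagree there. For general graphs the argument, like the original one, establishes existence and is not an algorithm for finding $\mathbf{x}^*$, since $K$ is defined in terms of $\mathbf{x}^*$.
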